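# A Sharp One-Bit Bound on the Cost of Conditional Projection in Robust Local Differential Privacy over Small Rényi Balls

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust local differential privacy protects the sensitive part $S$ of a record $X=(S,U)$ under every distribution in a Rényi ball around an estimate $\hat P$. Lopuhaä-Zwakenberg and Goseling construct mechanisms by bounding each conditional distribution of $U$ separately, and note that this projection step loses utility. We determine the worst-case loss for small balls, with utility measured by mutual information under $\hat P$. Fix the Rényi order, the privacy parameter $\epsilon>0$ and the number of sensitive values, and let the radius tend to zero. The loss is then at most $\log 2+o(1)$ nats, uniformly over $\hat P$ and the alphabet of $U$. For the $\chi^2$ ball and every $\epsilon\le 2/5$, the worst-case loss converges to exactly $\log 2$. For every other order, it is asymptotically at least $\log 2-O(\epsilon)$. We also show that, at any radius, projection at most doubles the privacy parameter, or triples it if $S$ is binary. Both factors are optimal.

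**Keywords:** local differential privacy; Rényi divergence; robust optimization; lower bounds

## 1. Introduction

A user holds a record $X=(S,U)$ and sends a randomized version $Y$ to an untrusted aggregator. Only $S$ is sensitive, so the privacy requirement is

$$\mathbb P(Y=y\mid S=s)\le e^\epsilon\,\mathbb P(Y=y\mid S=s'). \tag{1}$$

Whether (1) holds depends on the distribution of $X$, which is known only through an estimate $\hat P$. Robust local differential privacy (RLDP), as studied by Lopuhaä-Zwakenberg and Goseling [1], asks for (1) throughout a Rényi ball $\mathcal F$ around $\hat P$. Subject to this, one maximizes $I(X;Y)$.

The approach of [1] starts by projecting $\mathcal F$ to sets $\mathcal F_{\mathcal U|s}$ of conditional distributions, one for each $s$. The mechanism PolyOpt encloses each projection in a simplex, and independent reporting encloses it in an $\ell_1$ ball. The projections do not record that the conditionals share a single divergence budget. In effect, $\mathcal F$ is replaced by a larger set $\mathcal F'$ in which they vary independently.

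Section 5 of [1] observes that finer polytopes improve PolyOpt, but lead only to the optimum for $\mathcal F'$. Section 9 of [1] asks for analytical bounds on the gap to an optimal robust mechanism. In this paper, we determine the part of this gap that no refinement can remove.

Our contributions are as follows, where $B$ is the radius of $\mathcal F$, $\alpha$ is its order, and $a_1$ is the number of sensitive values.

1. For $B\le1/2$, every mechanism that is private for $\mathcal F$ can be converted into one that is private for $\mathcal F'$ with the same $\epsilon$. The utility drops by at most $\log2+C(a_1B)^{1/9}\log(1/B)$, where $C$ depends only on $\alpha$ and $\epsilon$ (Theorem 1).
2. For no $\alpha$ can $\log 2$ be replaced by a smaller constant valid for all $\epsilon$. For $\alpha=2$, fixed $a_1$ and any $\epsilon\le2/5$, it is the exact limit of the worst-case loss as $B\to0$ (Theorem 2).
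3. In the examples attaining this limit, $U$ takes $k\to\infty$ values. The optimal utility is $\log k+o(1)$, the best refinement of PolyOpt achieves $\log k-\log2+o(1)$, and PolyOpt itself achieves $O(1)$ (Corollary 1).
4. If the mechanism is left unchanged, projection inflates $\epsilon$ by a sharp worst-case factor of $2$ for $a_1\ge3$, and $3$ for $a_1=2$ (Proposition 2).

Section 2 reviews related work and Section 3 gives the model. Section 4 describes the projections. Sections 5 and 6 contain the upper and lower bounds, and Section 7 concludes. The longer proofs are in Appendix A.

## 2. Related Work

### 2.1. Robust Local Differential Privacy

Constraint (1) was studied for a known distribution in [2]. Its robust version is an instance of Pufferfish privacy [3]. The product of the projections already appears in [4], for the $\chi^2$ ball.

The closest result to ours besides [1] is in [5], which computes the joint projection of a $\chi^2$ ball onto two conditionals. This gives an exact convex program when utility is an expected distortion. It does not cover mutual information or bound the loss from separate projections. Our Lemma 1 restates [1, Theorem 1] and extends [5, Theorem 3] routinely to all orders.

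### 2.2. The Cost of Robustness

The works [6,7] compare robust and non-robust mechanisms over $\ell_1$ balls for several average leakage measures, and [8] treats pointwise maximal leakage. They control the effect of a change of distribution through continuity estimates. We instead compare two robust problems with the same radius. Their difference need not vanish with the radius, because the alphabet may grow.

Uncertainty sets whose conditionals vary independently are called rectangular in decision theory [9]. In robust optimization, coupled and uncoupled uncertainty sets have been compared through scaling factors [10]. We need an additive bound on a mutual information that can be arbitrarily large, and obtain it by changing the mechanism.

### 2.3. Techniques

We use the standard extension of power divergences to unnormalized measures; see [11]. Hiding a report among decoys is familiar from subset selection [12]. Using one output coordinate for each value of $S$ follows a standard proof of the functional representation lemma [13]. The additional idea here is to choose a decoy that responds to distribution shift in the same way as the true report.

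## 3. Model and Preliminaries

Let $\mathcal X=\mathcal S\times\mathcal U$ be finite, with $a_1=|\mathcal S|\ge2$. We assume $\hat P_s>0$ for all $s$ and write $\pi_s=\hat P_{\mathcal U|s}$. Entries of $\pi_s$ may vanish. Logarithms are natural, $r\cdot v$ is the inner product, and $|r|=\sum_ur_u$ for $r\ge0$. Other operations on vectors are coordinatewise.

For $\alpha\in(0,\infty)$, let $D_\alpha(\hat P\|P)=\frac1{\alpha-1}\log\sum_x\hat P_x^\alpha P_x^{1-\alpha}$, with $D_1$ the Kullback–Leibler divergence. For $B>0$, put

$$\begin{aligned}
\mathcal F&=\{P:D_\alpha(\hat P\|P)\le B\},\\
\mathcal F_{\mathcal U|s}&=\{P_{\mathcal U|s}:P\in\mathcal F,\ P_s>0\},\\
\mathcal F'&=\{P:P_s>0\text{ and }P_{\mathcal U|s}\in\mathcal F_{\mathcal U|s}\text{ for all }s\}.
\end{aligned}$$

The $\chi^2$ confidence set of [1] has $\alpha=2$ and $B$ of order $|\mathcal X|/n$, where $n$ is the size of the public sample. Small radii thus correspond to $n\gg|\mathcal X|$.

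A mechanism is a stochastic matrix $Q=(Q_{y|x})$ with finitely many outputs and no zero rows. We write $Q_{y|s}=(Q_{y|s,u})_u$.

**Definition 1** ([1]). *Let $\epsilon>0$. A mechanism is $(\epsilon,\mathcal G)$-RLDP if (1) holds for all $y,s,s'$ and all $P\in\mathcal G$ with $P_s,P_{s'}>0$.*

Let $V(\mathcal G)$ be the supremum of $I_{\hat P}(X;Y)$ over these mechanisms. This is the utility that PolyOpt optimizes. Being $(\epsilon,\mathcal F')$-RLDP means that

$$R\cdot Q_{y|s}\le e^\epsilon R'\cdot Q_{y|s'}\quad\text{for all }y,\ s\ne s',\ R\in\mathcal D_s,\ R'\in\mathcal D_{s'} \tag{2}$$

holds with $\mathcal D_s=\mathcal F_{\mathcal U|s}$. In particular, $V(\mathcal F')\le V(\mathcal F)$.

**Proposition 1.** *The supremum of the utility over all polytopes $\mathcal D_s\supseteq\mathcal F_{\mathcal U|s}$ and all mechanisms satisfying (2) is $V(\mathcal F')$.*

**Proof.** Each such mechanism is $(\epsilon,\mathcal F')$-RLDP. Conversely, given an $(\epsilon,\mathcal F')$-RLDP mechanism, let $\mathcal D_s$ be cut out of the simplex by the supporting half-spaces of $\mathcal F_{\mathcal U|s}$ in the directions $\pm Q_{y|s}$. Then (2) holds. ∎

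By a *refinement of PolyOpt* we mean optimization under (2) for some such polytopes. The formulation in [1] also lists the pairs $s=s'$. These are not needed for privacy, and including them can only lower the utility.

All three mechanisms of [1] are $(\epsilon,\mathcal F')$-RLDP. Indeed, PolyOpt satisfies (2), the privacy proof for independent reporting uses only the radii of the projections, and secret randomized response is private under every distribution.

**Problem 1.** *For given $\alpha$, $\epsilon$ and $a_1$, determine*

$$\Delta(B)=\sup_{\mathcal U,\hat P}\big(V(\mathcal F)-V(\mathcal F')\big).$$

## 4. Conditional Projections as a Shared Budget

### 4.1. Structure of the Projections

Define

$$f(t)=\frac{t^{1-\alpha}-1+(\alpha-1)(t-1)}{\alpha(\alpha-1)},\qquad \bar B=\frac{e^{(\alpha-1)B/\alpha}-1}{\alpha-1},$$

with $f(t)=t-1-\log t$ and $\bar B=B$ if $\alpha=1$. The function $f$ is convex and nonnegative, with $f(1)=f'(1)=0$, $f''(1)=1$ and $f'\le1/\alpha$. For $B\le1/2$, the ratio $\bar B/B$ lies between positive constants depending only on $\alpha$.

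The *cost* of a nonnegative vector $r$ relative to a distribution $\pi$ is

$$c(r|\pi)=\sum_u\pi_uf(r_u/\pi_u),$$

where a term with $\pi_u=0$ means $r_u/\alpha$. Put $b_s=\bar B/\hat P_s$ and $\mathcal K_s(\theta)=\{r\ge0:c(r|\pi_s)\le\theta b_s\}$.

**Lemma 1.** *One has $\mathcal F_{\mathcal U|s}=\{r/|r|:0\ne r\in\mathcal K_s(1)\}$. For $s\ne s'$, the pairs $(P_{\mathcal U|s},P_{\mathcal U|s'})$ arising from $P\in\mathcal F$ are exactly the pairs $(r/|r|,r'/|r'|)$ with nonzero $r\in\mathcal K_s(\theta)$ and $r'\in\mathcal K_{s'}(1-\theta)$, for some $\theta\in[0,1]$.*

**Proof.** Let $\alpha\ne1$ and $m=e^{(\alpha-1)D_\alpha(\hat P\|P)}$. Then

$$c(tP|\hat P)=\frac{t^{1-\alpha}m-1+(\alpha-1)(t-1)}{\alpha(\alpha-1)}.$$

If the divergence is finite, the minimum over $t>0$ is attained at $t=m^{1/\alpha}$ and equals $(m^{1/\alpha}-1)/(\alpha-1)$. If it is infinite, the cost exceeds $\bar B$ for all $t$. For $\alpha=1$, the minimum is $D_1(\hat P\|P)$.

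Hence $\mathcal F$ consists of the normalizations of vectors of cost at most $\bar B$. A vector with entries $\hat P_sr^s_u$ has cost $\sum_s\hat P_s\,c(r^s|\pi_s)$. Each summand is nonnegative and vanishes at $r^s=\pi_s$. Both claims follow. ∎

Thus two groups share one budget under $\mathcal F$, while under $\mathcal F'$ each has a full budget.

**Example 1.** Let $\alpha=2$, so that $f(e^x)=\cosh x-1$. Let $\hat P$ be uniform, $|\mathcal U|=k$ and $b=a_1\bar B$. Changing one coordinate of $\pi_s$ by a factor $e^{\pm\epsilon/2}$ costs $(\cosh(\epsilon/2)-1)/k$. Apart from normalization, publishing $U$ is therefore private for $\mathcal F$ up to $kb=2(\cosh(\epsilon/2)-1)$. For $\mathcal F'$ the threshold is half as large, which suggests merging the values of $U$ in pairs. Section 6 shows that, for $\epsilon\le2/5$, nothing does asymptotically better.

### 4.2. Two Estimates

**Lemma 2.** *Let $c(r|\pi)\le b$, and let $g\ge0$ satisfy $\pi\cdot g\le1$ and $b\|g\|_\infty\le1$. Then*

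$$|r\cdot g-\pi\cdot g|\le C_\alpha\sqrt{b\|g\|_\infty}.$$

*In particular, $|r|=1+O(\sqrt b)$ for $b\le 1$.*

**Proof.** The ratio $f(t)/(\sqrt t-1)^2$ has positive, possibly infinite, limits at $0$, $1$ and $\infty$, so it is bounded away from zero. Hence $\sum_u(\sqrt{r_u}-\sqrt{\pi_u})^2=O(b)$. The triangle inequality in $\ell_2$ with weights $g$ gives $|\sqrt{r\cdot g}-\sqrt{\pi\cdot g}|=O(\sqrt{b\|g\|_\infty})$, which implies the claim. ∎

For a mechanism $Q$, put

$$q_{y|s}=\pi_s\cdot Q_{y|s},\qquad v_{y,s}=Q_{y|s}/q_{y|s},\qquad \Phi_\pi(v)=\pi\cdot(v\log v).$$

Then $\pi_s\cdot v_{y,s}=1$ and $\sum_yq_{y|s}v_{y,s}=\mathbf 1$. The chain rule reads

$$I(X;Y)=I(S;Y)+\sum_s\hat P_s\sum_yq_{y|s}\Phi_{\pi_s}(v_{y,s}). \tag{3}$$

**Lemma 3.** *Let $Q$ be $(\epsilon,\mathcal F)$-RLDP and $B\le1/2$. Then $0<q_{y|s}\le e^\epsilon q_{y|s'}$, and $R\cdot v_{y,s}\le e^{2\epsilon}$ for all $R\in\mathcal F_{\mathcal U|s}$. Moreover, $v_{y,s}\le C/B$ and $I(X;Y)\le C\log(1/B)$, where $C=C(\alpha,\epsilon)$.*

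**Proof.** By Lemma 1, any $R\in\mathcal F_{\mathcal U|s}$ occurs together with $\pi_{s'}$ for $s'\ne s$. Hence $R\cdot Q_{y|s}\le e^\epsilon q_{y|s'}\le e^{2\epsilon}q_{y|s}$.

Adding mass $\alpha\bar B$ to one coordinate of $\pi_s$ costs at most $\bar B\le b_s$. It follows that $Q_{y|s,u}\le e^{2\epsilon}(1+1/(\alpha\bar B))q_{y|s}$. In particular, $q_{y|s}=0$ would force a zero row. The last claim follows from (3) and $I(S;Y)\le\epsilon$. ∎

### 4.3. The Cost in the Privacy Parameter

**Proposition 2.** *Every $(\epsilon,\mathcal F)$-RLDP mechanism is $(2\epsilon,\mathcal F')$-RLDP if $a_1\ge3$, and $(3\epsilon,\mathcal F')$-RLDP if $a_1=2$. For each $\alpha$ and $a_1$, no smaller factor is valid for all $\hat P$, $B$ and $\epsilon$.*

The proof is in Appendix A.1. One could restore the original $\epsilon$ by often replacing the output with noise. However, this sacrifices a constant fraction of a utility that can be of order $\log(1/B)$.

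## 5. An Upper Bound: Matched Decoys

**Theorem 1.** *For all $\alpha,\epsilon>0$ there is a constant $C$ such that, for all $\mathcal S$, $\mathcal U$, $\hat P$ and $0<B\le1/2$,*

$$V(\mathcal F)-V(\mathcal F')\le\log2+C(a_1B)^{1/9}\log(1/B).$$

The idea is to publish the true output together with a decoy, in random order. This loses at most $\log 2$. By Lemma 2, only the very large entries of $v_{y,s}$ are sensitive to a change of distribution. The two outputs usually have these entries in essentially different places, so a perturbation must divide its budget between them.

An arbitrary decoy is not enough, since the whole budget could be spent on the more sensitive output. We therefore match the two outputs so that an equal division is nearly the worst case. Each group then spends half a budget per output, which is what privacy for $\mathcal F$ allows.

To formalize this for one group, fix $\pi$ and $b$, and define

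$$M_\theta(v)=\max_{c(r|\pi)\le\theta b}r\cdot v,\qquad m_\theta(v)=\min_{c(r|\pi)\le\theta b}r\cdot v.$$

**Lemma 4.** *Let $0<\eta\le1/e$, $0<b\le\eta^8$ and $N\ge1/\eta$. Let $(q_y)$ be a positive probability vector. Let $v_y\in[0,N]^{\mathcal U}$ satisfy $\pi\cdot v_y=1$, $\sum_yq_yv_y=\mathbf 1$ and $M_1(v_y)\le A$.*

*Then there are a Markov kernel $\kappa(y'|y)$ and vectors $w_{y,y'}\ge0$, defined when $\kappa(y'|y)>0$, with the following properties. Here $\mathbb E$ refers to the law $q_y\kappa(y'|y)$, and $C=C(\alpha,A)$.*

1. *$\pi\cdot w_{y,y'}=1$ and $\mathbb E\,w_{y,y'}=\mathbf 1$.*
2. *$M_1(w_{y,y'})\le M_{1/2}(v_y)+C\eta$ and $m_1(w_{y,y'})\ge m_{1/2}(v_y)-C\eta$.*
3. *$\mathbb E\,\Phi_\pi(w_{y,y'})\ge\mathbb E\,\Phi_\pi(v_y)-\log2-C\eta\log N$.*

The proof is in Appendix A.2. Property 2 holds for every pair, as the worst-case constraint (1) requires.

**Proof of Theorem 1.** Constants depend only on $\alpha$ and $\epsilon$. Let $Q$ be $(\epsilon,\mathcal F)$-RLDP and put $\eta=(a_1B)^{1/9}$. We may assume that $\eta$ is below a small constant, since otherwise Lemma 3 gives the result.

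*Construction.* Call $s$ *common* if $b_s\le\eta^8$, and *rare* otherwise. The rare values have total probability at most $a_1\bar B\eta^{-8}=O(\eta)$.

For common $s$, all $r\in\mathcal K_s(1)$ have $|r|=1+O(\eta)$. By Lemma 3, we can apply Lemma 4 to $(\pi_s,b_s,q_{y|s},v_{y,s})$ with $A=2e^{2\epsilon}$ and $N=C/B$. This yields $\kappa_s$ and $w^s$. For rare $s$, take $\kappa_s(y|y)=1$ and $w^s=\mathbf 1$.

Define a mechanism with outputs $z=(y,(y_t)_{t\in\mathcal S})$ by

$$Q'_{z|s}=\kappa(z)\,q_{y|s}\,w^s_{y,y_s},\qquad \kappa(z)=\prod_{t\in\mathcal S}\kappa_t(y_t|y),$$

omitting the outputs with $\kappa(z)=0$. Summing first over $y_t$ for $t\ne s$ and then using Property 1 shows that $Q'$ is stochastic.

*Utility.* Under $\hat P$, the output $Z$ satisfies $\mathbb P(Z=z\mid S=s)=\kappa(z)q_{y|s}$. Hence $I(S;Z)=I(S;Y)$. Apply Property 3 to the common values and $\Phi_{\pi_s}(v_{y,s})\le\log N$ to the rare ones. By (3),

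$$I(X;Z)\ge I(X;Y)-\log2-O(\eta\log(1/B)). \tag{4}$$

*Privacy.* Fix $z$. For common $s$, let $h_s^+=M_{1/2}(v_{y,s})$ and $h_s^-=m_{1/2}(v_{y,s})$, computed with $\pi_s$ and $b_s$. For rare $s$, let $h_s^\pm=1$. These numbers lie in $[0,A]$.

Apply Lemma 1 with $\theta=1/2$, using the extremal vectors for common values and $\pi_s$ for rare ones. Privacy of $Q$ gives

$$q_{y|s}h_s^+\le(1+O(\eta))\,e^\epsilon q_{y|s'}h_{s'}^-\qquad(s\ne s').$$

By Lemma 1 and Property 2, every $R\in\mathcal F_{\mathcal U|s}$ satisfies

$$h_s^--O(\eta)\le R\cdot w^s_{y,y_s}\le h_s^++O(\eta).$$

Let $q'_z=\kappa(z)\sum_t\hat P_tq_{y|t}$, so that $\kappa(z)q_{y|s}\le e^\epsilon q'_z$. The last two displays give a constant $C_1$ such that

$$R\cdot Q'_{z|s}-e^\epsilon R'\cdot Q'_{z|s'}\le C_1\eta\,q'_z \tag{5}$$

for all $s\ne s'$, $R\in\mathcal F_{\mathcal U|s}$ and $R'\in\mathcal F_{\mathcal U|s'}$.

*Removing the error.* Put $\delta=C_1\eta/(e^\epsilon-1)$, which we may assume is below $1/2$. With probability $\delta$, replace $Z$ by an independent sample from $q'$, and call the result $Z''$. This multiplies the left side of (5) by $1-\delta$ and subtracts $\delta(e^\epsilon-1)q'_z$. The resulting mechanism is therefore $(\epsilon,\mathcal F')$-RLDP.

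If $W$ indicates whether a replacement took place, then

$$I(X;Z'')\ge I(X;Z'',W)-H(W)=(1-\delta)I(X;Z)-H(W).$$

Both $\delta I(X;Y)$ and $H(W)$ are $O(\eta\log(1/B))$. Together with (4), this proves the theorem. ∎

## 6. A Matching Lower Bound

**Theorem 2.** *Fix $a_1\ge2$.*

1. *If $\alpha=2$ and $0<\epsilon\le2/5$, then $\lim_{B\to0}\Delta(B)=\log2$.*
2. *For every $\alpha>0$ there is a constant $C_\alpha$ such that, for all $\epsilon>0$,*
$$\log2-C_\alpha\epsilon\le\liminf_{B\to0}\Delta(B)\le\limsup_{B\to0}\Delta(B)\le\log2.$$

We use the uniform distribution of Example 1 and bound the utility of every $(\epsilon,\mathcal F')$-RLDP mechanism. Write

$$L(z)=\log(\cosh z-1),\qquad z>0.$$

Our first lemma says that an output carrying much information about $U$ must be sensitive to perturbations in both directions.

**Lemma 5.** *For each $\alpha$ there is a constant $\zeta\ge0$, with $\zeta=0$ for $\alpha=2$, such that the following holds. Let $\pi$ be uniform on $k$ points and $0<kb\le1/18$.*

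1. *If $f(t)+f(t')\le kb$, then $|\log(t/t')|\le2\operatorname{arcosh}(1+kb/2)+\zeta kb$.*
2. *Let $v\ge0$ with $\pi\cdot v=1$, and define $z>0$ by $L(z)=\Phi_\pi(v)+\log b$. Then*
$$M_1(v)\ge e^{z-\zeta kb},\qquad m_1(v)\le e^{-z+\zeta kb}.$$

The proof is in Appendix A.3. Our second lemma shows that it does not pay to spend part of $\epsilon$ on revealing $S$.

**Lemma 6.** *Let $\omega$ be a positive probability vector on $\mathcal S$, and let $z_s>0$. Suppose that*

$$z_s+z_{s'}+|\log(\omega_s/\omega_{s'})|\le\epsilon'\le1/2\qquad\text{for all }s\ne s'.$$

*Then $\sum_s\omega_s\big(L(z_s)+\log(a_1\omega_s)\big)\le L(\epsilon'/2)$.*

**Proof.** Let $d$ be the average of $|\log(\omega_s/\omega_{s'})|$ over ordered pairs $s\ne s'$. Let $T$ be the total variation distance from $\omega$ to the uniform distribution. Since $\max_s\omega_s\le e^{\epsilon'}/a_1$,

$$T\le\frac1{2a_1}\sum_{s\ne s'}|\omega_s-\omega_{s'}|\le\frac{e^{\epsilon'}d}2.$$

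Averaging the hypothesis gives $a_1^{-1}\sum_sz_s\le(\epsilon'-d)/2$. Both $z_s$ and $\log\omega_s$ range over intervals of length at most $\epsilon'$. Hence

$$\sum_s\omega_sz_s\le\frac{\epsilon'-d}2+\epsilon'T,\qquad 
\sum_s\omega_s\log(a_1\omega_s)\le\sum_s\Big(\omega_s-\frac1{a_1}\Big)\log(a_1\omega_s)\le\epsilon'T.$$

The function $L$ is concave, and $\lambda=L'(\epsilon'/2)=\coth(\epsilon'/4)\ge8$. The sum in the lemma therefore exceeds $L(\epsilon'/2)$ by at most

$$-\frac{\lambda d}2+(\lambda+1)\epsilon'T\le-\frac{\lambda d}2\Big(1-\frac98\epsilon'e^{\epsilon'}\Big)\le0.\qquad∎$$

**Proof of Theorem 2.** The upper bounds follow from Theorem 1. For the lower bounds, assume that $\epsilon\le2/5$ and $\zeta\epsilon\le1/10$. This covers part 1. In part 2, larger $\epsilon$ are handled by increasing $C_\alpha$, since $\Delta(B)\ge0$.

Let $B$ be small and $b=a_1\bar B$. By Lemma 2, there is $C_0=C_0(\alpha)$ such that $|\log(|r|/|r'|)|\le C_0\sqrt b$ for any two vectors of cost at most $b$. Put

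$$\epsilon_-=\epsilon-\zeta\epsilon^2-C_0\sqrt b,\qquad \epsilon_+=\epsilon+2\zeta\epsilon^2+C_0\sqrt b,\qquad k=\Big\lfloor\frac{2(\cosh(\epsilon_-/2)-1)}b\Big\rfloor. \tag{6}$$

For small $B$, we have $0<\epsilon_-<\epsilon_+\le1/2$ and $0<kb\le\min\{\epsilon^2,1/18\}$. Take $|\mathcal U|=k$ and $\hat P$ uniform. Then $b_s=b$, and $\pi_s=\pi$ is uniform for every $s$.

*Publishing $U$ is private for $\mathcal F$.* Let $r,r'$ be a pair as in Lemma 1. Their costs sum to at most $b$, so $f(kr_u)+f(kr'_u)\le kb$ for every $u$. By Lemma 5,

$$\log\frac{r_u/|r|}{r'_u/|r'|}\le\epsilon_-+\zeta\epsilon^2+C_0\sqrt b=\epsilon.$$

Hence

$$V(\mathcal F)\ge\log k. \tag{7}$$

*An upper bound for $\mathcal F'$.* Let $Q$ be $(\epsilon,\mathcal F')$-RLDP and fix $y$. The posterior $\omega_s=\mathbb P(S=s\mid Y=y)$ is proportional to $q_{y|s}$. Define $z_s$ by $L(z_s)=\Phi_\pi(v_{y,s})+\log b$.

In (2), take $R$ and $R'$ to be the normalizations of the vectors attaining $M_1(v_{y,s})$ and $m_1(v_{y,s'})$. Lemma 5 gives

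$$z_s+z_{s'}+\log(\omega_s/\omega_{s'})\le\epsilon_+\qquad(s\ne s').$$

This holds for both orders of $s$ and $s'$, so Lemma 6 applies. By (3), $I(X;Y)$ is the average over $y$ of $\sum_s\omega_s(L(z_s)+\log(a_1\omega_s))-\log b$. Therefore

$$V(\mathcal F')\le L(\epsilon_+/2)-\log b. \tag{8}$$

Combining (6)–(8), we find

$$\liminf_{B\to0}\Delta(B)\ge\log2+L\Big(\frac{\epsilon-\zeta\epsilon^2}2\Big)-L\Big(\frac{\epsilon+2\zeta\epsilon^2}2\Big).$$

For $\alpha=2$, the right side is $\log2$. In general it is $\log2-O(\epsilon)$, because $L'(z)=\coth(z/2)$. ∎

These examples also show how much there is to gain by refining PolyOpt.

**Corollary 1.** *Fix $\alpha=2$, $a_1\ge2$ and $0<\epsilon\le2/5$. Let $\hat P$ be uniform, with $|\mathcal U|=k$ as in (6). As $B\to0$, one has $k\to\infty$ and*

$$V(\mathcal F)=\log k+o(1),\qquad V(\mathcal F')=\log k-\log2+o(1),$$

*while the utility of PolyOpt remains bounded.*

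**Proof.** The two formulas follow from (7), (8) and Theorem 1.

PolyOpt uses $\mathcal D_s=\{R:R_u\ge\ell\text{ for all }u\}$, where $\ell$ is the least coordinate of any element of $\mathcal F_{\mathcal U|s}$. Since $kb$ has a positive limit, the budget suffices to multiply one coordinate of $\pi$ by a fixed factor below $1$. Thus $1-k\ell\ge c_0$ for some $c_0>0$ and all small $B$.

Each $\mathcal D_s$ contains $\pi$ and, for every $u$, a distribution with mass at least $c_0$ at $u$. Hence (2) gives $v_{y,s}\le e^{2\epsilon}/c_0$. By (3), the utility is at most $3\epsilon+\log(1/c_0)$. ∎

## 7. Conclusions and Future Work

For fixed $\alpha$, $\epsilon$ and $a_1$, refinements of PolyOpt come within one bit of the optimal robust mechanism as the radius tends to zero. For the $\chi^2$ ball with $\epsilon\le2/5$, refining can gain an unbounded amount of utility. In the worst case, the last bit is out of reach for every privacy proof that uses only the separate projections.

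Several questions remain. We have not optimized the error term in Theorem 1, and we do not know whether it can be removed. The limit of $\Delta(B)$ is not determined here for $\alpha\ne2$ at fixed $\epsilon$, or for $\alpha=2$ and $\epsilon>2/5$. Finally, our results concern attainable utility, and do not address the time needed to find a good refinement.

## Appendix A. Proofs

### Appendix A.1. Proof of Proposition 2

Let $s\ne s'$, $R\in\mathcal F_{\mathcal U|s}$ and $R'\in\mathcal F_{\mathcal U|s'}$. By Lemma 1, each of $R$ and $R'$ can be paired with the estimated conditional of any other group. If there is a third value $s''$, then

$$R\cdot Q_{y|s}\le e^\epsilon q_{y|s''}\le e^{2\epsilon}R'\cdot Q_{y|s'}.$$

In all cases, $R\cdot Q_{y|s}\le e^\epsilon q_{y|s'}\le e^{2\epsilon}q_{y|s}\le e^{3\epsilon}R'\cdot Q_{y|s'}$.

For sharpness, let $\mathcal U=\{0,1\}$, $\hat P_s=1/a_1$, $\pi_s=(1,0)$ and $b=a_1\bar B$. Then $c(r|\pi_s)=f(r_0)+r_1/\alpha$. Fix $s_1\ne s_2$. Let $\rho_1$ and $\rho_2$ be the maxima over $\mathcal F$ of $P_{1|s_1}$ and of $P_{1|s_1}+P_{1|s_2}$, respectively. By Lemmas 1 and 2, both equal $\alpha b(1+o(1))$ as $B\to0$.

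Consider binary mechanisms $Q_{\pm|x}=(1\pm\tau g_x)/2$. As $\tau\to0$, the least privacy parameter over a set of distributions is

$$\tau\sup_{P,s,s'}\big|\mathbb E_P[g\mid s]-\mathbb E_P[g\mid s']\big|+O(\tau^2).$$

Take $g_{s_1,1}=1$, $g_{s_2,1}=-1$ and $g=0$ elsewhere. The supremum is $\rho_2$ for $\mathcal F$ and $2\rho_1$ for $\mathcal F'$. If $a_1=2$, also subtract $\rho_2/2$ from both entries $g_{s_1,u}$. For small $B$, the suprema become $\rho_2/2$ and $2\rho_1-\rho_2/2$. The ratios tend to $2$ and $3$ as $B\to0$. ∎

### Appendix A.2. Proof of Lemma 4

Constants depend only on $\alpha$ and $A$.

*Step 1: matching.* The cost is convex in $r$. Hence $\theta\mapsto M_\theta(v_y)$ is concave and nondecreasing on $[0,1]$, with values in $[1,A]$. Likewise, $\theta\mapsto m_\theta(v_y)$ is convex and nonincreasing, with values in $[0,1]$. Choose supporting lines at $\theta=1/2$, with slopes $\lambda_y^+\in[0,2A]$ and $\lambda_y^-\in[-2,0]$.

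Partition $\mathbb R^4$ into cubes of side $\eta$. The *type* of $y$ is the cube containing

$$\big(M_{1/2}(v_y),\ \lambda_y^+,\ m_{1/2}(v_y),\ \lambda_y^-\big).$$

The number of types that occur is $J=O(\eta^{-4})$. If $y$ and $y'$ have the same type, adding their supporting lines gives, for all $\theta\in[0,1]$,

$$\begin{aligned}
\tfrac12\big(M_\theta(v_y)+M_{1-\theta}(v_{y'})\big)&\le M_{1/2}(v_y)+\eta,\\
\tfrac12\big(m_\theta(v_y)+m_{1-\theta}(v_{y'})\big)&\ge m_{1/2}(v_y)-\eta.
\end{aligned}\tag{A1}$$

Let $\kappa(\cdot|y)$ be $q$ conditioned on the type of $y$. Then $y'$ also has law $q$. Write $v=v_y$, $v'=v_{y'}$ and $\bar w=(v+v')/2$, so that $\mathbb E\bar w=\mathbf 1$.

*Step 2: overlaps.* Let $q(j)$ be the probability of type $j$, and let $\bar v_j$ be the conditional mean of $v$ given that type. Since $q(j)\bar v_j\le\mathbf 1$,

$$\mathbb E\,\pi\cdot(vv')=\sum_jq(j)\,\pi\cdot\bar v_j^2\le\sum_j\pi\cdot\bar v_j=J.$$

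Call $(y,y')$ *good* if $\pi\cdot(vv')\le J/\eta$. By Markov's inequality, a pair is bad with probability at most $\eta$.

Put $T=\{u:v_u>\eta^{-6}\}$ and $T'=\{u:v'_u>\eta^{-6}\}$. On $T\cap T'$, both $v$ and $v'$ are at most $\eta^6vv'$. For a good pair, therefore,

$$\pi\cdot\big((v+v')\mathbf 1_{T\cap T'}\big)\le2J\eta^5=O(\eta). \tag{A2}$$

*Step 3: the new vectors.* Let $w^\circ=(1-\eta)\bar w\,\mathbf 1_{\mathcal U\setminus(T\cap T')}$ for good pairs, and $w^\circ=0$ for bad pairs. The removed part $d=\bar w-w^\circ$ satisfies $\eta\bar w\le d\le\bar w$. By (A2), $\pi\cdot d=O(\eta)$ for good pairs, and so $\mathbb E\,\pi\cdot d=O(\eta)$.

We return the removed mass in a fixed shape:

$$g=\frac{\mathbb Ed}{\pi\cdot\mathbb Ed},\qquad w=w_{y,y'}=w^\circ+(\pi\cdot d)\,g.$$

Since $\eta\mathbf 1\le\mathbb Ed\le\mathbf 1$, we have $g\le1/\eta$. Also $\pi\cdot g=1$, so $\pi\cdot w=1$. Finally, $\mathbb Ew=\mathbb Ew^\circ+\mathbb Ed=\mathbf 1$. This proves Property 1.

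*Step 4: perturbations.* Let $c(r|\pi)\le b$. By Lemma 2, $r\cdot g=1+O(\eta)$. For bad pairs $w=g$, and Property 2 follows from $m_{1/2}(v)\le1\le M_{1/2}(v)$.

For a good pair, let $r^1$ agree with $r$ on $T\setminus T'$ and with $\pi$ elsewhere. Let $r^2$ agree with $r$ on $T'\setminus T$ and with $\pi$ elsewhere. These sets are disjoint and the cost is a sum of nonnegative terms. Hence, for some $\theta\in[0,1]$,

$$c(r^1|\pi)\le\theta b,\qquad c(r^2|\pi)\le(1-\theta)b. \tag{A3}$$

Furthermore,

$$r\cdot\big(v\mathbf 1_{\mathcal U\setminus(T\cap T')}\big)=r^1\cdot v-\pi\cdot(v\mathbf 1_{T\cap T'})+(r-\pi)\cdot(v\mathbf 1_{\mathcal U\setminus T}).$$

The second term on the right is $O(\eta)$ by (A2). The third is $O(\sqrt{b\eta^{-6}})=O(\eta)$ by Lemma 2. The same argument applies to $v'$ and $r^2$. As $r^1\cdot v$ and $r^2\cdot v'$ are at most $A$, we obtain

$$r\cdot w=\tfrac12(r^1\cdot v+r^2\cdot v')+O(\eta).$$

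Property 2 now follows from (A1) and (A3).

*Step 5: utility.* Since $\bar w\ge v/2$ and $\bar w\ge v'/2$,

$$\Phi_\pi(\bar w)\ge\tfrac12\big(\Phi_\pi(v)+\Phi_\pi(v')\big)-\log2.$$

The entries of $w$ and $\bar w$ lie in $[0,2N]$, and

$$\mathbb E\sum_u\pi_u|w_u-\bar w_u|\le2\,\mathbb E\,\pi\cdot d=O(\eta).$$

Integrating $|1+\log t|$ separately below and above $\eta$ gives

$$|x\log x-x'\log x'|\le\eta\log(1/\eta)+|x-x'|\big(1+\log(2N/\eta)\big)$$

for $x,x'\in[0,2N]$. Hence $\mathbb E\,|\Phi_\pi(w)-\Phi_\pi(\bar w)|=O(\eta\log N)$, which proves Property 3. ∎

### Appendix A.3. Proof of Lemma 5

Put $\sigma=\sqrt{kb}$ and $K=e^{\Phi_\pi(v)}$. Note that $v\le k$, $K\le k$ and

$$z^2/2\le\cosh z-1=bK. \tag{A4}$$

*The case $\alpha=2$.* Here $f(e^x)=\cosh x-1$, so part 1 follows from the convexity and evenness of $\cosh$.

For part 2, put $\rho=(1+\tau v)^{-1/2}$. Choose $\tau>0$ such that $\pi\cdot f(\rho)=b$; this is possible because the left side increases continuously from $0$ to $\infty$. Let $\mathbb E_v$ denote expectation under the distribution $(\pi_uv_u)_u$, and put $m=\mathbb E_v\rho\in(0,1)$.

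The vectors $\pi\rho$ and $\pi/\rho$ both have cost $b$. Hence $m_1(v)\le m$ and $M_1(v)\ge\mathbb E_v\rho^{-1}\ge1/m$. It remains to show that $m\le e^{-z}$.

Suppose that $m>e^{-z}$. The function $\varphi(t)=t(1-t)/(1+t)$ is concave, and $f(t)=\frac12(t^{-2}-1)\varphi(t)$. Therefore

$$b=\tfrac\tau2\,\mathbb E_v\varphi(\rho)\le\tfrac\tau2\varphi(m).$$

Since $f(m)<f(e^{-z})=bK$, it follows that $\tau K>m^{-2}-1$. Define

$$\gamma=1-m^2,\qquad \xi=\log(v/K),\qquad \psi(x)=(1-\gamma+\gamma e^x)^{-1/2}.$$

Then $\rho<m\psi(\xi)$ on the support of $v$, so

$$\mathbb E_v\psi(\xi)>1,\qquad \mathbb E_v\xi=0. \tag{A5}$$

By (A4), $\gamma<2z\le2\sqrt{2bK}$. As $kb\le1/18$, this gives $\gamma\le2/3$ and $\gamma e^{\xi/2}\le2/3$. We claim that

$$\psi(\xi)\le1-\gamma\xi/2. \tag{A6}$$

The second derivative $\psi''(x)$ has the sign of $\gamma e^x-2(1-\gamma)$. Thus $\psi$ is concave on the half-line where $\gamma e^x\le2(1-\gamma)$, which contains $0$. On this half-line, (A6) is the tangent inequality at $0$.

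For a value of $\xi$ outside it, $2\gamma(1-\gamma)<\gamma^2e^\xi\le4/9$. Together with $\gamma\le2/3$, this forces $\gamma<1/3$. Then

$$\psi(\xi)<\frac1{\sqrt{3(1-\gamma)}}<\frac1{\sqrt2}<1-\frac2{3e}\le1-\frac{\gamma\xi}2,$$

where the last step uses $\xi/2\le e^{\xi/2}/e$. This proves (A6). Taking expectations contradicts (A5).

*General $\alpha$.* The condition $f(t)\le1/18$ confines $t$ to a compact subset of $(0,\infty)$, because $f(0)>1$ and $f(t)\to\infty$ as $t\to\infty$. On this set, Taylor expansion gives $|\log t|\le\sqrt{2f(t)}+O(f(t))$. Hence $|\log(t/t')|\le2\sigma+O(\sigma^2)$. Part 1 follows, since $\operatorname{arcosh}(1+\sigma^2/2)=\sigma+O(\sigma^3)$.

For part 2, put $x=\sqrt{(\pi\cdot v^2)/k}\le1$. Jensen's inequality gives $K\le kx^2$, so $z\le\sqrt2\sigma x$ by (A4).

Choose $D=D(\alpha)\ge3$ such that $f(1+t)\le\frac12t^2(1+D|t|)$ for $|t|\le1/2$. Set

$$t=\frac{\sqrt2\sigma}{x+D\sigma}<\frac12,\qquad r^\pm=\pi\,(1\pm tv/k).$$

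Since $x^2(1+Dt)\le(x+D\sigma)^2$, both vectors have cost at most $t^2x^2(1+Dt)/(2k)\le b$. Moreover, $r^\pm\cdot v=1\pm tx^2$, and

$$z-\sqrt2D\sigma^2\le\sqrt2\sigma(x-D\sigma)\le tx^2\le\sqrt2\sigma\le\tfrac13.$$

Taking logarithms gives $M_1(v)\ge e^{z-O(\sigma^2)}$ and $m_1(v)\le e^{-z+O(\sigma^2)}$. ∎
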